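# The Lebesgue constant of extended Floater–Hormann interpolants for general parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein's extended Floater–Hormann interpolant on $n+1$ equally spaced nodes depends on the number $d$ of nodes added at each end, and on a Taylor extrapolation of degree $k$ built from $m+1$ function values. Camargo and Mascarenhas proved an exponential lower bound for its Lebesgue constant when $d=m=k$, and left the other cases open. We prove that, for all $d\ge1$ and $1\le k\le m\le n$, this constant lies between two absolute constant multiples of
$$\ln(n+1)+2^k\left(\frac1{\ln(k+1)}+2^{-d}\binom kd\right)\ln\frac{m+1}{k}.$$
We also find its leading term as $d,k\to\infty$, uniformly in $m$ and $n$. Thus no choice of $d\ge 1$ and $m$ avoids exponential growth in $k$, and the choice $d\approx k/3$ raises the base of the exponential from $2$ to $3$. When $d\ge m=k$, the Lebesgue constant lies between $\Lambda_k$ and $\Lambda_k+2+\ln n$, where $\Lambda_k$ is the Lebesgue constant of polynomial interpolation at $k+1$ equally spaced nodes.

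## 1 Introduction

Let $1\le k\le m$ be integers, and let $y_0,\dots,y_m$ be function values at equally spaced nodes, which we take to be $0,\dots,m$. The interpolant of Floater and Hormann [9] with parameter $k$ is
$$r[\mathbf y](t):=\frac{\sum_{i=0}^{m-k}\lambda_i(t)p_i(t)}{\sum_{i=0}^{m-k}\lambda_i(t)},\qquad \lambda_i(t):=\frac{(-1)^{i+k}\,2^{-k}\,k!}{(t-i)(t-i-1)\cdots(t-i-k)},\tag{1}$$
where $p_i$ is the polynomial of degree at most $k$ that matches the data at $i,\dots,i+k$. We write $\Lambda_{m,k}(t)$ for its Lebesgue function and $\Lambda_{m,k}$ for its Lebesgue constant. Bos, De Marchi, Hormann and Klein [3] showed that $\Lambda_{m,k}\le2^{k-1}(2+\ln m)$, and that growth exponential in $k$ does occur. The case $m=k$ is polynomial interpolation, for which Turetskii and Schönhage found $\Lambda_k:=\Lambda_{k,k}\sim2^{k+1}/(ek\ln k)$ (see [13]).

Klein [10] proposed to counter this growth by adding $d$ nodes at each end of the interval. Given $\mathbf y=(y_0,\dots,y_n)$ with $n\ge m$, let $T[\mathbf y]$ be the Taylor polynomial of degree $k$ at $0$ of the interpolant (1) of $y_0,\dots,y_m$. With $\mathbf y^\dagger:=(y_n,\dots,y_0)$, the data are extended by
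$$\tilde y_j:=y_j\quad(0\le j\le n),\qquad \tilde y_{-j}:=T[\mathbf y](-j),\quad \tilde y_{n+j}:=T[\mathbf y^\dagger](-j)\quad(1\le j\le d).\tag{2}$$
The *extended interpolant* $\tilde r[\mathbf y]$ is the Floater–Hormann interpolant with parameter $d$ of these values at $-d,\dots,n+d$. Our $m$ and $k$ are called $\tilde n$ and $\tilde d$ in [1, 7, 10]. Throughout the article,
$$d\ge1\qquad\text{and}\qquad1\le k\le m\le n .$$
The Lebesgue constant of the extended interpolant is the norm of the whole process, extrapolation included:
$$\tilde\Lambda=\tilde\Lambda_{n,d,m,k}:=\max_{0\le t\le n}\ \max_{\|\mathbf y\|_\infty\le1}|\tilde r[\mathbf y](t)|.$$

The articles [1] and [10] state a bound that is logarithmic in $n$ and $d$. Camargo and Mascarenhas [7] pointed out that this bound disregards the amplification of errors in (2), and they proved the following result.

**Theorem** (from [7]). *If $d=m=k$ and $n>d+1\ge3$, then*
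$$\tilde\Lambda\ge\Big(1-\frac d{2^d-1}-2^{-d}\Big)\Lambda_d.\tag{3}$$

For other parameters, including those used in Klein's experiments, they gave numerical evidence but no theorem. The later work known to us treats different interpolants: a version for periodic functions [6], and other modifications of (1) [11, 12]. To our knowledge, (3) has remained the best result on the growth of $\tilde\Lambda$.

Here we determine the order of $\tilde\Lambda$ for all values of the four parameters:
$$\tilde\Lambda\ \asymp\ \ln(n+1)+2^k\left(\frac1{\ln(k+1)}+2^{-d}\binom kd\right)\ln\frac{m+1}{k}.\tag{4}$$
The constants implied by $\asymp$ and $O(\cdot)$, and the positive constants $c$ and $C$, are always absolute, and $\binom kd=0$ for $d>k$. The first term in (4) comes from the original nodes. The term with $1/\ln(k+1)$ has the size of $\Lambda_{m,k}$, and appears because near the endpoints $\tilde r$ reproduces the auxiliary interpolant $r$. The binomial term is negligible in the case treated in [7], but for large $k$ it exceeds the previous one by an exponential factor when $d/k$ is fixed between $0$ and $0.77$.

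Section 2 writes the contribution of the extrapolated values as a partial sum of an Euler transform. Section 3 replaces the factor in (3) by $1$, extends the inequality to all $d\ge m=k$, and adds an upper bound. Section 4 proves (4) and an asymptotic formula, using an analysis of the extrapolation step that is carried out in Section 5. All results concern the rule (2) in exact arithmetic, and we do not compute the constants in (4).

## 2 The Euler form and the Lebesgue function

In this section we separate the effect of the original values from that of the extrapolated ones. Euler summation of cardinal series was used by Boyd [4], and Bos and De Marchi [2] related Floater–Hormann interpolants and their denominators to sinc sampling. Lemma 1 is in the spirit of those works.

We put
$$K:=k+1,\qquad M:=m-k,\qquad W_j:=\sum_{i=0}^M\binom k{j-i},$$
so that $W_j=0$ unless $0\le j\le m$. By partial fractions,
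$$\lambda_i(t)p_i(t)=2^{-k}\sum_{j=i}^{i+k}\binom k{j-i}\frac{(-1)^jy_j}{t-j},\tag{5}$$
which gives the barycentric form
$$r[\mathbf y](t)=\sum_{j=0}^m\frac{(-1)^jW_jy_j}{t-j}\Big/\Big(2^k\sum_{i=0}^M\lambda_i(t)\Big).\tag{6}$$
With $\Delta g(s):=g(s+1)-g(s)$, define
$$S_d[g]:=\sum_{L=1}^d\Big(-\frac12\Big)^L\Delta^{L-1}g(1),\qquad E_t[\mathbf y]:=S_d\Big[\frac{T[\mathbf y](-s)}{s+t}\Big].\tag{7}$$
The functional $S_d$ always acts on the variable $s$.

**Lemma 1.** *For $t\in(0,n)\setminus\mathbb Z$,*
$$Q(t)\,\tilde r[\mathbf y](t)=\sum_{j=0}^n\frac{(-1)^jy_j}{t-j}+E_t[\mathbf y]-(-1)^nE_{n-t}[\mathbf y^\dagger],\tag{8}$$
*where*
$$Q(t)=\frac\pi{\sin\pi t}+\eta_d(t)-(-1)^n\eta_d(n-t),\qquad\eta_d(t):=\int_0^1\frac{u^t}{1+u}\Big(\frac{1-u}2\Big)^ddu.\tag{9}$$

Before proving the lemma, we record the estimates that we shall use with it. Since $0<\eta_d\le2^{-d}/(d+1)$,
$$\frac1{Q(t)}=\nu(t)\frac{\sin\pi t}\pi,\qquad\text{with}\quad\frac45\le\nu(t)\le\frac65\quad\text{and}\quad\nu(t)=1+O(2^{-d}).\tag{10}$$
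Write $t=a+\delta$, with $a\in\mathbb Z$ and $0<\delta<1$. The inequality $\sum_{j=1}^a1/j\le\ln(2a+1)$ gives
$$H(t):=\sum_{j=0}^n\frac1{|t-j|}\le\frac1{\delta(1-\delta)}+\ln(2a+1)+\ln(2n-2a-1)\le\frac1{\delta(1-\delta)}+2\ln n.\tag{11}$$
As $|\sin\pi t|\le4\delta(1-\delta)$, we obtain an estimate of the kind found in [3, 10]:
$$H(t)/|Q(t)|\le2+\ln n.\tag{12}$$
In the same way, for every finite set $\mathcal J\subset\mathbb Z$,
$$|\sin\pi t|\sum_{j\in\mathcal J}\frac1{|t-j|}=O\big(\ln(1+|\mathcal J|)\big).\tag{13}$$

We also need the sign pattern on which [9] is based. It follows by counting the negative factors in (1) and using $\lambda_{i+1}/\lambda_i=-(t-i)/(t-i-K)$.

> **(S)** For $t\in(a,a+1)$, the numbers $(-1)^a\lambda_i(t)$ are positive for $a-k\le i\le a+1$. They alternate in sign and decrease in modulus as $i$ increases from $a+1$, and also as $i$ decreases from $a-k$.

### 2.1 Proof of Lemma 1

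Apply (6) with parameter $d$ to the extended nodes, and divide the weights by $2^d$. The weight of the node $j\in\{0,\dots,n\}$ is then $(-1)^j$. For $1\le j\le d$, the nodes $-j$ and $n+j$ have weights $(-1)^j\omega_j$ and $(-1)^{n+j}\omega_j$, where $\omega_j:=2^{-d}\sum_{l\ge j}\binom dl$. Exchanging the order of summation, we find
$$\sum_{j=1}^d\omega_j(-u)^j=-\frac u{1+u}\Big(1-\Big(\frac{1-u}2\Big)^d\Big)=\sum_{L=1}^d\Big(-\frac12\Big)^Lu(u-1)^{L-1}.$$
Comparison of coefficients shows that $\sum_{j=1}^d(-1)^j\omega_jg(j)=S_d[g]$ for every $g$. This proves (8), with $Q(t)$ equal to its right hand side for $\mathbf y=\mathbf 1:=(1,\dots,1)$.

Since $1/(s+t)=\int_0^1u^{s+t-1}du$, the same identity yields
$$S_d\Big[\frac1{s+t}\Big]=-\int_0^1\frac{u^t}{1+u}du+\eta_d(t)=\sum_{j<0}\frac{(-1)^j}{t-j}+\eta_d(t).\tag{14}$$
Equation (9) now follows from $\pi/\sin\pi t=\sum_{j\in\mathbb Z}(-1)^j/(t-j)$. ∎

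## 3 The Lebesgue constant when $d\ge m=k$

When $m=k$ the auxiliary interpolant is a polynomial, and we can give bounds with explicit constants.

**Theorem 1.** *If $d\ge m=k$, then*
$$\Lambda_k\le\tilde\Lambda\le\Lambda_k+2+\ln n.\tag{15}$$

The case $d=k$ contains (3). The lower bound is attained when $n=k$. The upper bound shows that $\tilde\Lambda/\Lambda_k\to1$ when $k\to\infty$ and $\ln n=o(\Lambda_k)$, which explains the agreement of the two constants in Figure 5 of [7].

### 3.1 Proof of Theorem 1

We take two ideas from the proof of (3) in [7]: the merging of the polynomials at the ends, and the choice of the test vector.

Fix $t\in(a,a+1)$, with $0\le a<n$. Set $p_i:=p_0$ for $i<0$ and $p_i:=p_{n-k}$ for $i>n-k$. The values (2) lie on $p_0$ and $p_{n-k}$, so for $d=k$ the right hand side of (8) equals $\sum_{i=-k}^n\lambda_ip_i$.

Now let $d\ge k$. The function $p_0(-s)/(s+t)$ differs from $p_0(t)/(s+t)$ by a polynomial of degree less than $k$, on which $S_d$ and $S_k$ agree. By (14), passing from $S_k$ to $S_d$ adds $p_0(t)(\eta_d(t)-\eta_k(t))$ to $E_t[\mathbf y]$. The other end is analogous. The beta integral gives
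$$\sum_{i<-k}\lambda_i(t)=-\eta_k(t),\qquad\sum_{i>n}\lambda_i(t)=(-1)^n\eta_k(n-t).$$
Therefore $Q\tilde r=\sum_{i\in\mathbb Z}\vartheta_i\lambda_ip_i$ and $Q=\sum_{i\in\mathbb Z}\vartheta_i\lambda_i$, where
$$\vartheta_i=1-\frac{\eta_d(t)}{\eta_k(t)}\quad(i<-k),\qquad\vartheta_i=1\quad(-k\le i\le n),\qquad\vartheta_i=1-\frac{\eta_d(n-t)}{\eta_k(n-t)}\quad(i>n).$$
All the $\vartheta_i$ lie in $[0,1]$. The two alternating sequences in (S) thus still have nonincreasing moduli after multiplication by $\vartheta_i$.

If $n=k$ then $\tilde r=p_0$ and $\tilde\Lambda=\Lambda_k$. If $n>k$, we merge the terms with $i\le0$, merge the terms with $i\ge n-k$, and multiply by $(-1)^a$. This gives
$$|Q|\,\tilde r=\sum_{i=0}^{n-k}\mu_ip_i,\qquad|Q|=\sum_{i=0}^{n-k}\mu_i.\tag{16}$$
Let $I$ be the set of $i\in\{0,\dots,n-k\}$ with $i<t<i+k$. By (S):

- $\mu_i>0$ for $i\in I$.
- For $i\notin I$, the number $\mu_i$ lies between $0$ and $(-1)^a\lambda_i$. Indeed, it is either this term or an alternating series that starts with it.
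- $\sum_{i\notin I}\mu_i\ge0$, because this sum consists of at most two complete alternating series with positive first terms.

For $\|\mathbf y\|_\infty\le1$ and $i\in I$ we have $|p_i(t)|\le\Lambda_k$. Hence (16), (5) and (12) lead to
$$|\tilde r[\mathbf y](t)|\le\Lambda_k+\frac1{|Q|}\sum_{i=0}^{n-k}|\lambda_ip_i|\le\Lambda_k+\frac{H(t)}{|Q(t)|}\le\Lambda_k+2+\ln n.$$

For the lower bound, take $t\in(0,1)$, $y_0=1$ and $y_j=(-1)^{j-1}$ for $j\ge1$. Every term in (5) is positive. Thus $p_0(t)=\Lambda_{k,k}(t)$, and $\mu_ip_i\ge0$ for all $i$. Moreover, $\mu_0>0$, $\mu_1\ge0$ and $\sum_{i\ge2}\mu_i\le0$, so
$$\tilde r[\mathbf y](t)\ge\frac{\mu_0p_0(t)+\mu_1p_1(t)}{\mu_0+\mu_1}.$$
The polynomial $p_1-p_0$ vanishes at $1,\dots,k$, and $p_1(0)=\sum_{j=1}^K(-1)^{j-1}\binom Kjy_j=2^K-1$. It follows that
$$p_1(t)-p_0(t)=(2^K-2)\prod_{l=1}^k(1-t/l)>0,$$
and so $\tilde r[\mathbf y](t)\ge\Lambda_{k,k}(t)$. The Lebesgue function of polynomial interpolation at $0,\dots,k$ attains its maximum in $(0,1)$ (see [5]), and the proof is complete. ∎

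## 4 The Lebesgue constant for general parameters

This section contains our main results.

**Theorem 2.** *Relation (4) holds for all $d\ge1$ and $1\le k\le m\le n$.*

To describe the leading term, let
$$A:=\frac{2^k}{e\ln k}\sum_{i=0}^M\frac1{i+k/2}\qquad(k\ge2).\tag{17}$$
If $d\le4K/5$, let
$$\alpha:=\frac dK,\qquad\xi:=\frac{Kd}{K-d},\qquad\gamma:=\frac{2^{-d}\binom kd}{1-(-\alpha)^{M+1}}.\tag{18}$$
If $d>4K/5$, let $\gamma:=0$ and $\xi:=1$. In both cases, define
$$B(t):=\frac\gamma\pi\sum_{j=0}^n\left|\frac\xi{\xi+t}\,\frac{W_j}{\xi+j}-\frac\xi{\xi+n-t}\,\frac{W_{n-j}}{\xi+n-j}\right|,\qquad B:=B(0).\tag{19}$$

**Theorem 3.** *There is an absolute constant $k_0$ such that, for $d\ge1$ and $k_0\le k\le m\le n$,*
$$\tilde\Lambda=\Big(1+O\Big(\frac1{\ln k}+\frac1d\Big)\Big)\max\Big\{A,\ \ B+\frac1\pi\ln n,\ \ \frac2\pi\ln n\Big\}.\tag{20}$$
*If in addition $d>4K/5$, then*
$$(1-C\,0.96^k)\,\Lambda_{m,k}\le\tilde\Lambda\le(1+C\,0.96^k)\,\Lambda_{m,k}+2+\ln n.\tag{21}$$

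The proofs come at the end of the section, after some consequences.

**Corollary 1.** *(i) For all parameters, $\tilde\Lambda_{n,d,m,k}\ge c\,\tilde\Lambda_{n,k,k,k}\ge c\,\Lambda_k$.*

*(ii) Suppose that $k\to\infty$, $d/k\to x\in[0,\infty]$ and $\ln\ln n=o(k)$, with $m$ arbitrary. Then*
$$\tilde\Lambda^{1/k}\to\begin{cases}2^{1-x}x^{-x}(1-x)^{x-1}&\text{if }x\le x_0,\\ 2&\text{if }x\ge x_0,\end{cases}$$
*where $x_0=0.7729\ldots$ is the root in $(0,1)$ of $(2x)^x(1-x)^{1-x}=1$. The limit exceeds $2$ exactly when $0<x<x_0$. Its largest value is $3$, attained at $x=1/3$.*

For (i), note that the right hand side of (4) increases with $m$, and that its binomial term is $2^{-k}\le1/\ln(k+1)$ when $d=k$. Then use Theorem 1. Part (ii) follows from (4) and Stirling's formula, since the logarithmic factors are $e^{o(k)}$.

Part (i) confirms, up to an absolute factor, the observation in Figure 1 of [7] that $d=m=k$ is nearly the best choice for a given $k$. Inequality (21) shows that, once $d>4K/5$, adding further nodes has little effect: the extended interpolant inherits the Lebesgue constant of the interpolant from which it extrapolates.

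The proofs rest on two lemmas. We write
$$V:=2^k\ln\frac{m+1}k,$$
and "large $k$" means that $k$ exceeds a suitable absolute constant. The first lemma extends the formula of Turetskii and Schönhage to all $m\ge k$.

**Lemma 2.** *Let $F(\tau):=\tau e^{1-\tau}$. For large $k$ and $0\le t\le m/2$,*
$$\Lambda_{m,k}(t)=A\big(F(t\ln k)+O(1/\ln k)\big).\tag{22}$$
*In particular, $\Lambda_{m,k}=A(1+O(1/\ln k))$, and this maximum is attained in $(0,1)$.*

The second lemma describes the contribution of the extrapolated values. It is proved in Section 5. Let $J:=\lceil K/3\rceil+1$, and let $\chi(t)$ be $1$ for $t<J$ and $0$ otherwise.

**Lemma 3.** *Let $\|\mathbf y\|_\infty\le1$ and $t\in(0,\infty)\setminus\mathbb Z$.*

*(i) $|E_t[\mathbf y]|\le C_k\ln(m+1)/(t+\frac12)$, where $C_k$ depends only on $k$.*

*(ii) For large $k$,*
$$\frac{\sin\pi t}\pi E_t[\mathbf y]=\chi(t)\,r[\mathbf y](t)+(-1)^d\gamma\,\frac{\sin\pi t}\pi\,\frac\xi{\xi+t}\sum_{j=0}^m\frac{(-1)^jW_jy_j}{\xi+j}+O\big((k^{-1/3}\gamma+0.95^k)V\big).\tag{23}$$

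### 4.1 Proof of Lemma 2

Let $X$ be a binomial random variable with parameters $k$ and $1/2$. For $x\ge1$, Jensen's inequality and the inequality $u\le(1+u)^2/4$ give
$$\frac1{x+k/2}\le\mathbb E\frac1{x+X}=\int_0^1u^{x-1}\Big(\frac{1+u}2\Big)^kdu\le\frac1{x+(k-1)/2}.$$
Consequently,
$$\sum_{j}\frac{W_j}{x+j}=\big(1+O(1/k)\big)\,2^k\sum_{i=0}^M\frac1{x+i+k/2}\asymp V\qquad\text{for }1\le x\le4K.\tag{24}$$
From the definitions of $A$ and $V$ we also have
$$A\asymp V/\ln k,\qquad V\ge2^k/K,\qquad\ln(m+1)=\ln k+2^{-k}V=O(0.95^kV).\tag{25}$$
By (6), $\Lambda_{m,k}(t)$ is the quotient of $\sum_jW_j/|t-j|$ by $2^k|\sum_{i=0}^M\lambda_i(t)|$.

Suppose first that $0<t<1$. By (S), $0\le\sum_{i=1}^M\lambda_i\le\lambda_1=\lambda_0t/(K-t)$. The reciprocal of the denominator is therefore
$$\big(1+O(1/k)\big)\,t\prod_{l=1}^k\Big(1-\frac tl\Big)=tk^{-t}\big(1+O(t+1/k)\big).$$
The left hand side shows that the terms $j=0,1$ contribute $O(k)$ to $\Lambda_{m,k}(t)$. For $j\le k/4$ we have $W_j\le2^k\,\mathbb P(X\le k/4)\le2^ke^{-k/8}$, by Hoeffding's inequality. For $j>k/4$ we have $j-t=(j+1)(1+O(1/k))$. Hence (24) with $x=1$ gives
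$$\sum_{j\ge2}\frac{W_j}{j-t}=\big(1+O(1/k)\big)\,eA\ln k.$$
Thus $\Lambda_{m,k}(t)=AF(t\ln k)(1+O(t+1/k))+O(k)$. This implies (22), because $tF(t\ln k)=O(1/\ln k)$.

Now let $t=a+\delta\le m/2$, with an integer $a\ge1$ and $0<\delta<1$. Put $i_0:=\min\{a-1,M\}$ and $l:=a-i_0$, so that $1\le l\le k/2$. By (S), the denominator is at least
$$2^k|\lambda_{i_0}(t)|\ge\frac{k!}{\delta(1-\delta)\,(l+1)!\,(k-l)!}\ge\frac k{2\delta(1-\delta)}.$$
It follows that
$$\Lambda_{m,k}(t)\le\frac{C\,2^k}k\sum_{i=0}^M\mathbb E\frac1{1+|i+X-a|}.$$
Since $\max_j\mathbb P(X=j)=O(k^{-1/2})$, the Cauchy–Schwarz inequality bounds each expectation by $Ck^{-1/4}$. When $|i-a|\ge2k$, the expectation is also at most $3/(k+|i-a|)$. It is therefore always at most $Ck^{3/4}/(k+|i-a|)$. As $\sum_{i=0}^M1/(k+|i-a|)\le2\sum_{i=0}^M1/(k+i)$, we obtain $\Lambda_{m,k}(t)=O(k^{-1/4}V)$. Also $F(t\ln k)\le e(\ln k)/k$ for $t\ge1$, so (22) holds in this case too.

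Integer values of $t$ follow by continuity. The last assertion follows from $\max F=F(1)=1$ and the symmetry of $\Lambda_{m,k}(t)$ about $m/2$. ∎

### 4.2 Proof of Theorems 2 and 3

Since $\tilde r[\mathbf y](n-t)=\tilde r[\mathbf y^\dagger](t)$, it suffices to consider non-integer $t\in(0,n/2]$. Let $t_*$ be the element of $\mathbb Z+\frac12$ in $(n/2-1,n/2]$. Then
$$H(t_*)\ge2\ln n-O(1),\qquad H(1/2)\ge\ln n.$$

*Bounded $k$.* By (8), (10), (12) and Lemma 3(i), $\tilde\Lambda$ is at most a multiple of $\ln(n+1)$ that depends only on $k$. At $t=t_*$, both extrapolation terms in (8) are bounded in terms of $k$ alone. Hence $\tilde\Lambda\ge c\ln n-C'_k$, for some $C'_k$ depending only on $k$. Together with $\tilde\Lambda\ge1$, this proves (4) for any fixed finite range of $k$. From now on $k$ is large.

*The function $B(t)$.* We claim that, for $0<t\le n/2$,
$$B\asymp\gamma V,\qquad B(t)\le B,\qquad B(t)\le CBk/t,\qquad B(\tfrac12)\ge cB,\qquad B(\tfrac12)\ge B-CB/d.\tag{26}$$
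We may assume that $d\le4K/5$, so that $d\le\xi\le4K$. Put $u(t):=\xi/(\xi+t)$ and $B^*:=\frac\gamma\pi\sum_jW_j/(\xi+j)$. By (24), $B^*\asymp\gamma V$, and the triangle inequality gives
$$\big(u(t)-u(n-t)\big)B^*\le B(t)\le\big(u(t)+u(n-t)\big)B^*.$$
Because $n\ge k$, we have $u(n)\le8/9$ and $u(\frac12)-u(n-\frac12)\ge c$. This proves the first, third and fourth claims. The fifth follows from $|u'|\le1/\xi$.

For the second claim, note that $u(t)$ and $u(n-t)$ lie in $[u(n),1]$, and that their sum is at most $1+u(n)$ by convexity. Hence
$$\big(u(t),u(n-t)\big)=c_1\big(1,u(n)\big)+c_2\big(u(n),1\big)$$
with $c_1,c_2\ge0$ and $c_1+c_2\le1$. It follows that $B(t)\le c_1B(0)+c_2B(n)\le B$.

*The basic expansion.* We have $J<k/2\le n-t$, so $\chi(n-t)=0$. Substitution of (23) into (8) at both ends gives, for $\|\mathbf y\|_\infty\le1$,
$$\frac{\tilde r[\mathbf y](t)}{\nu(t)}=\chi(t)\,r[\mathbf y](t)+\sin(\pi t)\Big(\mathcal B_t[\mathbf y]+\frac1\pi\sum_{j=0}^n\frac{(-1)^jy_j}{t-j}\Big)+O\big(k^{-1/3}B+0.95^kV\big),\tag{27}$$
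where
$$\mathcal B_t[\mathbf y]:=\frac{(-1)^d\gamma}\pi\sum_{j=0}^n(-1)^jy_j\Big(\frac\xi{\xi+t}\,\frac{W_j}{\xi+j}-\frac\xi{\xi+n-t}\,\frac{W_{n-j}}{\xi+n-j}\Big).$$
This functional has norm $B(t)$, and it involves only the indices in $\mathcal J:=\{0,\dots,m\}\cup\{n-m,\dots,n\}$. By (13) and (25), the terms with $j\in\mathcal J$ of the explicit sum in (27) can be absorbed in the error term. Let $Z$ be the maximum in (20). By (25), the error term is $O(k^{-1/3}Z)$.

*The upper bound.* We have
$$|\sin\pi t|\big(B(t)+H(t)/\pi\big)\le|\sin\pi t|\,Z+O(Z/k).$$
For $t\le k^2$, this follows from $B(t)\le B$, the first inequality in (11), and $\ln k=O(A/k)$. For $t>k^2$, it follows from $B(t)=O(B/k)$ and the second inequality in (11). With $\tau:=t\ln k$, Lemma 2 and (27) now yield
$$|\tilde r[\mathbf y](t)|\le\nu(t)\,Z\Big(F(\tau)+\min\Big\{1,\frac{\pi\tau}{\ln k}\Big\}+O\Big(\frac1{\ln k}\Big)\Big).$$
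The function $F(\tau)+\min\{1,\pi\tau/\ln k\}$ is at most $1+O(1/\ln k)$ for $\tau\le2$ and for $\tau\ge(\ln k)/\pi$. It is convex between these two points. Therefore
$$\tilde\Lambda\le\big(1+O(1/\ln k)\big)\,Z\,\sup_t\nu(t).$$

*The lower bound.* We make three choices in (27).

1. Take $t=1/\ln k$, with $\mathbf y$ supported on $\{0,\dots,m\}$ and extremal for $r[\cdot](t)$. The term containing $\mathcal B_t$ is $O(B/\ln k)$.
2. Take $t=1/2$, with $\mathbf y$ extremal for $\mathcal B_t$ on $\mathcal J$ and extremal for the explicit sum outside $\mathcal J$. By Lemma 2, $r[\mathbf y](t)=O(A/\ln k)$.
3. Take $t=t_*$, with $\mathbf y$ equal to zero on $\mathcal J$ and extremal for the explicit sum outside $\mathcal J$.

Up to an error $O(Z/\ln k)$, these choices make $|\tilde r[\mathbf y](t)|/\nu(t)$ at least
$$A,\qquad B(\tfrac12)+\frac1\pi\ln n,\qquad\frac2\pi\ln n,\tag{28}$$
respectively. Equation (20) follows from $\nu=1+O(2^{-d})$ and the last claim in (26).

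Using instead $\frac45\le\nu\le\frac65$ and $B(\frac12)\ge cB$, we obtain, for large $k$ and every $d$,
$$\tilde\Lambda\asymp Z\asymp\ln n+V/\ln k+\gamma V.$$
If $d\le4K/5$ then $\gamma\asymp2^{-d}\binom kd$. Otherwise $2^{-d}\binom kd\le5^k8^{-d}\le0.95^k$, which is $O(1/\ln k)$. This proves Theorem 2.

Finally, let $d>4K/5$. Then $\mathcal B_t=0$ and $\nu=1+O(0.96^k)$, and the error term in (27) is $O(0.96^k\Lambda_{m,k})$. The upper bound in (21) follows from (27) and (12). For the lower bound, take $t\in(0,1)$ with $\Lambda_{m,k}(t)=\Lambda_{m,k}$, and take $\mathbf y$ as in the first choice above. ∎

## 5 The extrapolation step

This section proves Lemma 3. The main difficulty is that, for $m>k$, the Taylor polynomial $T[\mathbf y]$ differs from the rational function $r[\mathbf y]$ and is evaluated far from the origin. We show that the Euler sum of the difference is nevertheless negligible.

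Let $P(s):=\binom{s+k}k$. By (1) and (6),
$$f(s):=r[\mathbf y](-s)=\frac{sP(s)N(s)}{G(s)},\tag{29}$$
where
$$N(s):=\sum_{j=0}^m\frac{(-1)^jW_jy_j}{s+j},\qquad G(s):=\sum_{i=0}^M(-1)^ig_i(s),\qquad g_i(s):=\prod_{l=0}^{i-1}\frac{s+l}{s+l+K}=\prod_{l=0}^k\frac{s+l}{s+i+l}.$$
We use three auxiliary lemmas. The first one provides a half-plane in which $f$ has no poles, whatever the value of $m$.

**Lemma 4.** *If $K\ge120$ and $\operatorname{Re}s\ge-2K/5$, then*
$$|G(s)|\ge\tfrac1{120}\,(1+|s|/K)^{-2}.\tag{30}$$
*If $d\le4K/5$, then, with $\alpha$ and $\xi$ as in (18),*
$$G(\xi)=\frac{1-(-\alpha)^{M+1}}{1+\alpha}+O(1/K).\tag{31}$$

The second one concerns the series $S_\infty[g]$ obtained by letting $d\to\infty$ in (7). Vertical lines of integration are oriented upward.

**Lemma 5.** *Let $p\ge0$ be an integer, and let $g$ be a rational function with $|g(s)|\le|s|^p$ for $\operatorname{Re}s\ge1/2$. Then*
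$$\sum_{L\ge1}2^{-L}|\Delta^{L-1}g(1)|\le C\,\frac{(p+2)!}{1.09^{\,p}},\qquad S_\infty[g]=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1/2}\frac{\pi g(s)}{\sin\pi s}\,ds.\tag{32}$$

The third one gives the error made by stopping this series after $d$ terms. Put
$$b_L:=2^{-L}\binom KL,\qquad\xi_L:=\frac{KL}{K-L}.$$

**Lemma 6.** *Let $k$ be large, and let $\phi$ be a rational function with $|\phi(s)|\le(1+|s|/K)^2$ for $\operatorname{Re}s\ge0$. If $1\le d\le4K/5$, then*
$$S_d[P\phi]=S_\infty[P\phi]+(-1)^db_d\,\frac{K-d}{K+d}\,\phi(\xi_d)+O\big(K^{-1/3}b_d+0.95^K\big).\tag{33}$$
*If $d>4K/5$, then $S_d[P\phi]=S_\infty[P\phi]+O(0.95^K)$.*

We shall also use the following consequence of the reflection formula:
$$\Big|\frac{\pi P(s)}{\sin\pi s}\Big|=\frac{|\Gamma(-s)\Gamma(s+K)|}{\Gamma(K)}\le|\Gamma(-s)|\,\frac{\Gamma(K+\operatorname{Re}s)}{\Gamma(K)}\qquad(\operatorname{Re}s>-K).\tag{34}$$

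### 5.1 Proof of Lemma 3

(i) In this part the constants may depend on $k$. For $|s|\le1/2$ and $i\ge1$, the second expression for $g_i$ shows that $|g_i(s)|\le C_k|s|/i^2$. Hence $|G|\ge1/2$ on a disc about $0$ whose radius depends only on $k$. On that disc $|sN(s)|\le C_k\ln(m+1)$. By Cauchy's estimates, the coefficients of $T[\mathbf y]$ satisfy a bound of the same form. It remains to apply Lemma 5 to $(t+\frac12)s^p/(s+t)$ for $0\le p\le k$.

(ii) Consider first $\mathbf y=\mathbf 1$. Then $E_t=O(1)$ by (14), $r=1$, and $N(\xi)=G(\xi)/(\xi P(\xi))=O(1)$. Since $V\ge2^k/K$, every term of (23) is absorbed by the error term. By linearity, we may therefore assume that $y_0=0$ and $\|\mathbf y\|_\infty\le2$.

Let $\rho:=J+\frac12$ if $t<J$, and $\rho:=J-\frac12$ otherwise. Then $K/3\le\rho\le2K/5$ and $|\rho-t|\ge1/2$. Suppose that $\operatorname{Re}\sigma=-\rho$, or that $\operatorname{Re}\sigma\ge-\rho$ and $|\sigma|\ge K^2$. Then $|\sigma+j|\ge j/(2K)$ for all $j\ge1$, and (24) and (30) give
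$$|N(\sigma)/G(\sigma)|\le CKV|\sigma|^2.\tag{35}$$

*Step 1: replacing the Taylor polynomial by $f$.* The function $f$ is analytic for $\operatorname{Re}s\ge-\rho$, because $G$ has no zeros there and the zeros of $P$ cancel the poles of $N$. For $\operatorname{Re}s\ge1/2$,
$$f(s)-T[\mathbf y](-s)=\frac{s^K}{2\pi\mathrm i}\oint\frac{f(\sigma)\,d\sigma}{\sigma^K(\sigma-s)},$$
where the contour bounds the region $\operatorname{Re}\sigma\ge-\rho$, $|\sigma|\le2|s|+K^2$. On its vertical part,
$$\frac1k\sum_{l=1}^k|\sigma+l|^2=|\sigma|^2-K\rho+\frac{K(2k+1)}6\le|\sigma|^2.$$
The inequality of the arithmetic and geometric means then gives $\prod_{l=1}^k|1+l/\sigma|\le1$. On the circular part, this product is at most $e^{1/2}$. Thus $|\sigma P(\sigma)/\sigma^K|\le2/k!$ on the whole contour. Using (35), $|\sigma-s|\ge1$ and $|s+t|\ge|s|$, we get
$$\Big|\frac{f(s)-T[\mathbf y](-s)}{s+t}\Big|\le\frac{CK^7V}{k!}\,|s|^{K+2}\qquad(\operatorname{Re}s\ge1/2).$$
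By Lemma 5, the value of $S_d$ on this quotient is $O(K^{12}1.09^{-K}V)$, uniformly in $d$. Hence
$$E_t[\mathbf y]=S_d[P\phi]+O(0.95^kV),\qquad\phi(s):=\frac s{s+t}\,\frac{N(s)}{G(s)}.$$

*Step 2: the complete series.* The integral formula in (32) applies to $P\phi=f/(s+t)$. Move the line of integration to $\operatorname{Re}s=-\rho$. The residues at $s=-j$, and at $s=-t$ if $t<\rho$, give
$$S_\infty[P\phi]=\chi(t)\frac{\pi\,r[\mathbf y](t)}{\sin\pi t}-\sum_{0\le j<\rho}\frac{(-1)^jy_j}{t-j}-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=-\rho}\frac{\pi P(s)\phi(s)}{\sin\pi s}\,ds.$$
After multiplication by $\sin\pi t$, the finite sum is $O(\ln k)=O(0.95^kV)$, by (13) and (25). On the new line we have $|\phi(s)|\le CKV|s|^3$ by (35), and $|\Gamma(-s)|\le\Gamma(\rho+5)/|s|^5$. By (34), the modulus of the integral is at most
$$CK^6V\,\frac{\Gamma(\rho)\Gamma(K-\rho)}{\Gamma(K)}=CK^6V\int_0^1u^{\rho-1}(1-u)^{K-\rho-1}du\le CK^6V\,4^{1-\rho}=O(0.95^kV).$$

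*Step 3: the truncation.* For $\operatorname{Re}s\ge0$, equation (24) gives $|N(s)|\le2\sum_{j\ge1}W_j/j\le CV$. By (30), Lemma 6 applies to $\phi/(CV)$. If $d>4K/5$, this completes the proof. If $d\le4K/5$, then $\xi_d=\xi$ and $b_d(1-\alpha)=2^{-d}\binom kd$, so $b_d\asymp\gamma$. By (31),
$$b_d\,\frac{K-d}{K+d}\,\phi(\xi)=\gamma\,\frac\xi{\xi+t}\,N(\xi)\,\big(1+O(1/K)\big).$$
The three steps together yield (23). ∎

### 5.2 Proof of Lemma 4

Put
$$z_i:=2(s+i)+K,\qquad q_i:=\frac{z_i-K}{z_i+K},\qquad\kappa_i:=\frac1{1+q_i}=\frac12+\frac K{2z_i},\qquad\epsilon_i:=|\kappa_i|(1-|q_i|).$$
Then $g_{i+1}=q_ig_i$, so $g_i=\kappa_i(g_i+g_{i+1})$. Summation by parts gives
$$G=\kappa_0+\sum_{i=1}^M(-1)^i(\kappa_i-\kappa_{i-1})g_i+(-1)^M\kappa_Mg_{M+1}$$
and
$$\sum_{i=0}^M\epsilon_i|g_i|=|\kappa_0|+\sum_{i=1}^M\big(|\kappa_i|-|\kappa_{i-1}|\big)|g_i|-|\kappa_Mg_{M+1}|.$$
Comparing the two identities, we find
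$$|G|\ge\epsilon_0+\sum_{i=1}^M\big(\epsilon_i-2|\kappa_i-\kappa_{i-1}|\big)|g_i|.$$
Since $|z_i|\ge\operatorname{Re}z_i\ge K/5$,
$$\epsilon_i=\frac{2K\operatorname{Re}z_i}{|z_i|\,(|z_i+K|+|z_i-K|)}\ge\frac{K^2}{30|z_i|^2},\qquad2|\kappa_i-\kappa_{i-1}|=\frac{2K}{|z_i||z_{i-1}|}\le\frac{4K}{|z_i|^2}.$$
For $K\ge120$ we conclude that $|G|\ge\epsilon_0\ge K^2/(30|2s+K|^2)$, which implies (30).

Now let $s=\xi\le4K$. Then $q_0=\alpha\le4/5$ and $0\le q_i-\alpha\le i/K$. For $i\le K$ we also have $q_i\le5/6$, and hence $|g_i-\alpha^i|\le i^2(5/6)^{i-1}/K$. In $G(\xi)$ and in $\sum_{i=0}^M(-\alpha)^i$, the terms with $i>K$ form alternating sums of modulus at most $(5/6)^K$. This proves (31). ∎

### 5.3 Proof of Lemma 5

The function $\psi(s):=g(s)/s^{p+2}$ satisfies $|\psi(s)|\le|s|^{-2}$. For $\operatorname{Re}s>1/2$, Cauchy's formula gives
$$\psi(s)=\frac1{2\pi}\int_{\mathbb R}\frac{\psi(\frac12+\mathrm i\tau)}{s-\frac12-\mathrm i\tau}\,d\tau=\int_0^1u^{s-1}\,\frac{w(u)}{\sqrt u}\,du,\qquad w(u):=\frac1{2\pi}\int_{\mathbb R}\psi(\tfrac12+\mathrm i\tau)u^{-\mathrm i\tau}d\tau,$$
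and $|w|\le1$. The $l$th difference of $s^{p+2}u^{s-1}$ at $s=1$ is the derivative of order $p+2$ of $e^x(ue^x-1)^l$ at $x=0$. On the circle $|x|=1.09$,
$$|ue^x-1|\le u|e^x-1|+1-u\le e^{1.09}-1<1.98.$$
Cauchy's estimate gives $|\Delta^lg(1)|\le C(p+2)!\,1.09^{-p}\,1.98^l$, and the first assertion follows.

For $0<x<1$,
$$\sum_{L\ge1}\Big(\frac{-x}{1+x}\Big)^L\Delta^{L-1}g(1)=\sum_{j\ge1}(-x)^jg(j)=-\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1/2}\frac{\pi x^sg(s)}{\sin\pi s}\,ds.$$
The first equality is Euler's transformation for small $x$, and it extends to $(0,1)$ by analyticity. The second one is the residue theorem. Letting $x\to1$, we obtain the second assertion by dominated convergence. ∎

### 5.4 Proof of Lemma 6

Write $c_L:=2^{-L}\Delta^{L-1}(P\phi)(1)$, so that $S_d[P\phi]=\sum_{L\le d}(-1)^Lc_L$. We estimate the $c_L$ by the classical method of Nörlund–Rice integrals (see [8]), which rests on the formula
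$$\Delta^lg(x)=\frac{l!}{2\pi\mathrm i}\oint\frac{g(s)\,ds}{(s-x)(s-x-1)\cdots(s-x-l)}.\tag{36}$$
Let $\mathcal C(x)$ be the boundary of the half-disc $\operatorname{Re}s\ge0$, $|s|\le x$, and put
$$R(s):=\frac{(L-1)!\,P(s)}{(s-1)\cdots(s-L)}.$$
On the arc of $\mathcal C(x)$, for $x>L$, we have $|R(s)|\le R(x)$. On the imaginary axis, $|R(s)|$ is a monotone function of $|s|$, and it is nondecreasing if $L\le k$. Finally, $|\phi|\le81$ inside $\mathcal C(8K)$, so $|\phi'(x)|\le81/x$ for $0<x\le4K$.

We first show that
$$c_L=b_L\big(\phi(\xi_L)+O(e_L)\big),\qquad e_L:=\begin{cases}K^{-1/3}&\text{if }1\le L<K^{2/3},\\ K^{-1}&\text{if }K^{2/3}\le L\le4K/5.\end{cases}\tag{37}$$

*The range $L<K^{2/3}$.* Since $\Delta^lP(1)=\binom K{l+1}$, the Leibniz rule for differences reads
$$\Delta^{L-1}(P\phi)(1)=\sum_{l=0}^{L-1}\binom K{L-l}\binom{L-1}l\Delta^l\phi(L-l).\tag{38}$$
On $\mathcal C(2L)$ we have $|s-j|\ge j$ for $1\le j\le L$. Hence (36) gives $\binom{L-1}l|\Delta^l\phi(L-l)|\le C$. The numbers $\binom K{L-l}$ decrease with ratio $O(L/K)$ as $l$ grows, so $c_L=b_L(\phi(L)+O(L/K))$. The bound on $\phi'$ gives $\phi(\xi_L)-\phi(L)=O(L/K)$, and (37) follows.

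*The range $K^{2/3}\le L\le4K/5$.* Write $\zeta:=\xi_L$ and $v:=\zeta-L=L^2/(K-L)$. Then
$$\zeta\le5L,\qquad K^{1/3}\le v\le4L,\qquad v\le5\zeta^2/K.$$
Decompose $\phi(s)=\phi(\zeta)+\phi'(\zeta)(s-\zeta)+\psi(s)$. By (38), the linear part contributes
$$\binom KL\Big(\phi(\zeta)-\frac{\zeta\,\phi'(\zeta)}{K-L+1}\Big)=\binom KL\big(\phi(\zeta)+O(1/K)\big)$$
to $\Delta^{L-1}(P\phi)(1)$. By (36), the remainder contributes $\frac1{2\pi\mathrm i}\oint_{\mathcal C(\zeta)}R\psi\,ds$. On this contour $|\psi(s)|\le C|s-\zeta|^2/\zeta^2$. This follows from Cauchy's estimates when $|s-\zeta|\le\zeta/2$, and from the bounds on $\phi$ and $\phi'(\zeta)$ otherwise.

Stirling's formula, with $\zeta+K=K^2/(K-L)$, gives
$$\frac{R(\zeta)}{\binom KL}=\frac{L(K-L)}{K\zeta}\cdot\frac{\Gamma(L)^2\,\Gamma(K-L)\,\Gamma(\zeta+K)\,\Gamma(v)}{\Gamma(K)^2\,\Gamma(\zeta)^2}\asymp\frac{\sqrt{K-L}}\zeta,$$
because the factors $(x/e)^x$ of the gamma functions cancel exactly.

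For $|s|=\zeta$ we have $|s-j|^2=(\zeta-j)^2+(j/\zeta)|s-\zeta|^2$. Let $p:=\lfloor v/8\rfloor$, which is at least $8$ for large $k$. The $p$ indices $j\in(L-p,L]$ satisfy $j\ge\zeta/10$ and $\zeta-j\le2v$. Therefore
$$|R(s)|\le R(\zeta)\Big(1+\frac{|s-\zeta|^2}{40v^2}\Big)^{-p/2}\le R(\zeta)\Big(1+\frac{p|s-\zeta|^2}{160v^2}\Big)^{-2}.$$
The integral of $|R\psi|$ over the arc is thus at most
$$CR(\zeta)\,\zeta^{-2}v^3p^{-3/2}\le C\binom KL\frac{\sqrt K\,v^{3/2}}{\zeta^3}\le\frac CK\binom KL.$$
On the vertical segment, $|R(s)|\le|R(\mathrm i\zeta)|\le R(\zeta)(21/20)^{-p/2}$. Its contribution is at most $C\binom KL\sqrt K\,(21/20)^{-p/2}$, which is also $O(\binom KL/K)$. This proves (37).

*The range $L>4K/5$.* We apply (36) on $\mathcal C(5L)$, where $|\phi|\le CL^2$ and $|R|\le\max\{R(5L),|R(0)|\}$. Here $|R(0)|=1/L$. The binomial expansion of powers of $1+4$ gives
$$\binom{5L+k}k\le5^k\Big(\frac54\Big)^{5L},\qquad\binom{5L}L\ge\frac{5^{5L}4^{-4L}}{5L+1}.$$
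Hence $R(5L)=\frac5{4L}\binom{5L+k}k\big/\binom{5L}L\le C\,5^k4^{-L}$, and $|c_L|\le CL^3(5^k8^{-L}+2^{-L})$. Since $5\cdot8^{-4/5}<0.948$,
$$\sum_{L>4K/5}|c_L|=O(0.95^K).\tag{39}$$
This settles the case $d>4K/5$.

*Summation.* Put $U_0:=0$ and $U_L:=b_L\frac{K-L}{K+L}\phi(\xi_L)$ for $1\le L\le4K/5$. For $L\ge2$ we have $\xi_L-\xi_{L-1}\le25$, so $\phi(\xi_L)-\phi(\xi_{L-1})=O(1/L)$ and
$$U_L+U_{L-1}=b_L\Big(\frac{K-L}{K+L}\phi(\xi_L)+\frac{2L}{K+L-1}\phi(\xi_{L-1})\Big)=b_L\big(\phi(\xi_L)+O(1/K)\big).$$
The final estimate also holds for $L=1$. By (37),
$$c_L=U_L+U_{L-1}+O(b_Le_L),\tag{40}$$
so the alternating sum of the $c_L$ telescopes up to these errors.

Suppose that $d\le K/3$. For $L\le d$,
$$\frac{b_{L-1}}{b_L}=\frac{2L}{K-L+1}\le e^{-(d-L)/K},$$
which gives $\sum_{L\le d}b_L\le C\sqrt K\,b_d$. For $L<K^{2/3}$ the same ratio is at most $1/2$. Thus $\sum_{L\le d}b_Le_L=O(K^{-1/3}b_d)$, and (40) yields
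$$S_d[P\phi]=(-1)^dU_d+O(K^{-1/3}b_d).$$
Moreover, (32) and (34) show that $S_\infty[P\phi]=O(\sqrt K)$. This is $O(K^{-1/2}b_d)$, because $b_d\ge b_1=K/2$. Hence (33) holds.

Suppose finally that $K/3<d\le L_1:=\lfloor4K/5\rfloor$. For $d<L\le L_1$ we have $e_L=1/K$ and $b_L/b_{L-1}\le e^{-(L-d)/K}$, so $\sum_{d<L\le L_1}b_Le_L=O(K^{-1/2}b_d)$. By (39) and (40),
$$S_\infty[P\phi]-S_d[P\phi]=(-1)^{L_1}U_{L_1}-(-1)^dU_d+O\big(K^{-1/2}b_d+0.95^K\big).$$
Since $|U_{L_1}|\le Cb_{L_1}\le C\,5^K8^{-L_1}=O(0.95^K)$, equation (33) follows. ∎
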